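# Learning Second-Order Mean-Field Equations from Position Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of inertial interacting particle systems with smooth forces on the torus. The data are position histograms, without labels or velocities, and the initial velocity distribution is unknown. We first prove that, without intrinsic noise and on short time intervals, the mean-field density does not constrain the forces: every smooth positive probability density $\rho(x,t)$ is exactly the spatial density of a solution of every such Vlasov equation. We then show that the counting fluctuations supply the missing information. In dimensions $d=2,3$, with or without intrinsic noise, we construct a weak-form regression from two independent experiments of $N$ particles, with bin width and frame spacing $h$. For a finite library satisfying a rank condition, it recovers the interaction, local potential, friction and diffusivity with error $O(N^{-1/2}+h^{(d+1)/2})$. No relation between $N$ and $h$ is required. If the counts contain any fixed positive proportion of Poisson false detections, this rate is minimax optimal up to constants.

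## 1. Problem Statement

Let $N$ particles on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ have positions $X^i_t$ and velocities $W^i_t$ satisfying

$$dX^i_t=W^i_t\,dt,\qquad dW^i_t=-\Big(\nabla V(X^i_t)+\frac1N\sum_{j=1}^N\nabla K(X^i_t-X^j_t)+\gamma W^i_t\Big)dt+\sigma\,dB^i_t \tag{1}$$

for $t\in[0,T]$. The $B^i$ are independent Brownian motions, $\gamma,\sigma\ge0$ are constants, and the initial states are i.i.d. with an unknown density $f_0(x,v)$.

Let $1/h$ be an integer, and tile the torus by the bins $Q_a=ah+[-h/2,h/2)^d$. One experiment produces the counts

$$Y_\ell(a)=\#\{i:X^i_{\ell h}\in Q_a\}+\Pi_\ell(a),\qquad 0\le \ell\le L:=\lfloor T/h\rfloor .\tag{2}$$

The false detections $\Pi_\ell(a)$ are Poisson variables of mean $\lambda=\beta Nh^d$, independent of each other and of the particles. Exact histograms correspond to $\beta=0$. We call a pair $(\ell,a)$ a *voxel*.

**(P)** From the counts of a fixed number $M\ge2$ of independent experiments, estimate $(K,V,\gamma,\sigma)$, where $K$ and $V$ lie in the spans of given finite libraries. Determine the best possible accuracy in terms of $N$ and $h$.

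We write $\langle v\rangle=(1+|v|^2)^{1/2}$ and

$$\|f\|_k=\max_{|\alpha|\le k}\sup_{x,v}\langle v\rangle^k|\partial^\alpha f(x,v)|,\qquad \varepsilon_{N,h}=N^{-1/2}+h^{(d+1)/2}.$$

## 2. Background

Messenger and Bortz [1] identify first-order particle systems by inserting histograms into the weak form of the mean-field equation. Under a rank condition they bound the error by $O(h+N^{-1/2}+\Delta t^\eta)$, where $\eta$ is a Hölder exponent of the paths. Their method, like the later one of Wei and Lu [2], relies on a closed equation for the distribution of positions. The paper [1] ends by proposing second-order systems, whose moment equations form an infinite hierarchy, and suggests that a weak form might close the hierarchy from particle data. We take up this question for position histograms.

Second-order systems have been learned from trajectories [3]. Recent methods fit inertial dynamics to population snapshots [4,5], and [5] gives examples of non-identifiability from finitely many snapshots. When $f_0$ is *fixed*, the inversion of the map from potential to Vlasov density is studied in [6,7]. Its quantum analogue is known to depend on the initial state [8]. Our first theorem concerns the opposite problem, in which the forces are fixed and $f_0$ is free.

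The idea that count fluctuations reveal motion goes back to Smoluchowski. Goldenshluger and Jacobovic [9] review its history and give estimators for independent particles in a homogeneous Poisson cloud. The idea also underlies differential dynamic microscopy [10], ensemble-correlation velocimetry [11], and histogram tests for broken samples [12]. Minimax rates for a transport map between two unlabelled clouds appear in [13]. We know of no earlier rate, upper or lower, for (P).

Several of our tools are borrowed. Section 3 inverts the adjoint of a ray transform through its normal operator, as in [14]. The estimator combines the Faber–Schauder expansion, Sheppard's correction and Richardson extrapolation. Lemma 4.3 is in the spirit of the correlation estimates of [15], but must handle indicators of arbitrarily small bins. The lower bounds use Lindeberg's replacement method and Ingster's second-moment computation.

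### 2.1. Contributions

**(I) The density does not identify the forces** (Theorem 3.1). For $\sigma=0$ and in any dimension, every smooth positive evolution of probability densities is reproduced exactly, for a short time, by every smooth model $(K,V,\gamma)$.

**(II) The fluctuations close the hierarchy** (Theorems 4.1 and 4.2). For $d=2,3$, smooth models and all $\sigma,\beta\ge0$, a quadratic statistic of two experiments estimates smooth phase-space averages with error $O(\varepsilon_{N,h})$. Under a rank condition the coefficients are recovered at the same rate. For $h\asymp N^{-1/(d+1)}$ the rate is $N^{-1/2}$, although the number of particles per bin diverges.

**(III) The rate is optimal when $\beta>0$** (Theorems 5.1 and 5.2). An equilibrium family gives a matching lower bound for all $N$ and $h$. For $\sigma=0$, short times and $N\ge h^{-2d-2}$, the barrier $h^{(d+1)/2}$ also occurs at every smooth positive density evolution, and applies to the interaction potential.

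### 2.2. Paper Organization

Section 3 recalls the mean-field equation and proves (I). Section 4 gives the algorithm and proves (II). Section 5 proves (III) through two families of examples, and Section 6 discusses the scope of the results.

## 3. Mean-Field Theory

The *mean-field particle* starts from $f_0$ and solves

$$dX_t=W_t\,dt,\qquad dW_t=(F(X_t,t)-\gamma W_t)\,dt+\sigma\,dB_t,\qquad F=-\nabla V-\nabla K*\rho_t ,$$

where $f_t$ is the density of $(X_t,W_t)$ and $\rho_t=\int f_t\,dv$. For smooth $K$ and $V$ this equation has a unique solution [16].

We use the standard coupling. Let $\bar X^i$ be mean-field particles with the same initial states and noises as the $X^i$. Let $\bar\mu_t$ be their empirical measure, and put $\Delta=\int_0^T\|\nabla K*(\bar\mu_t-\rho_t)\|_{C^1}dt$. For $d\le3$,

$$\max_{i}\sup_{t\le T}|X^i_t-\bar X^i_t|\le C\Delta,\qquad \|\Delta\|_{L^4}\le C\|K\|_{C^{12}}N^{-1/2}.\tag{3}$$

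The first bound follows from Gronwall's inequality. For the second, expand $K$ in a Fourier series and note that each coefficient of $\bar\mu_t-\rho_t$ is an average of bounded, centered, independent variables.

### 3.1. Weak Form

Write $\langle\psi,f\rangle=\iiint\psi f\,dx\,dv\,dt$. For smooth $\psi$ with compact support in $\mathbb T^d\times\mathbb R^d\times(0,T)$, Itô's formula gives

$$\langle\partial_t\psi+v\cdot\nabla_x\psi,f\rangle=\Big\langle(\nabla K*\rho+\nabla V+\gamma v)\cdot\nabla_v\psi-\tfrac{\sigma^2}{2}\Delta_v\psi,\ f\Big\rangle .\tag{4}$$

This identity is linear in $(K,V,\gamma,\sigma^2)$. It involves $f$, however, and histograms approximate only $\rho$.

### 3.2. Failure of Closure

In this subsection $d\ge1$ is arbitrary. Fix an integer $p\ge2$, let $\kappa(v)\propto\langle v\rangle^{-(2p+d-1)}$ be a probability density, and put $J=[-1,2]$.

**Lemma 3.1.** *There are $n$ and $\delta_0>0$, depending only on $p$ and $d$, with the following property. Let the vector field $F$ and the function $R$ be smooth on $\mathbb T^d\times J$, with $\int R_t\,dx=1$ and*

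$$\delta:=\|F\|_{C^n}+\|R-1\|_{C^n}\le\delta_0 .$$

*Then there is a probability density $g\ge\kappa/2$, with $\|g\|_p\le C$, such that the solution of $\ddot X=F(X,t)$ started from $g$ has position density $R_t$ for $0\le t\le1$.*

*If $F$ and $R$ depend on $\theta\in[0,1]$, and the norms defining $\delta$ include derivatives in $\theta$, then $g$ is Lipschitz in $\theta$ for $\|\cdot\|_p$.*

*Proof.* The derivative bounds below are needed only up to a fixed finite order, which determines $n$.

*Step 1: an integral equation.* Let $(X_{t,s},W_{t,s})$ be the flow from time $s$ to time $t$, and put $\tau=t-s$. We seek

$$g(x,v)=\kappa(v)+\int_J\phi_s(X_{s,0}(x,v))\,\kappa(W_{s,0}(x,v))\,ds,\qquad\int\phi_s\,dx=0 .\tag{5}$$

For $\xi\in2\pi\mathbb Z^d$ define

$$b_\xi(x,t,s)=\int\big(e^{-i\xi\cdot(X_{t,s}(x,v)-x)}-e^{-i\tau\xi\cdot v}\big)\kappa(v)\,dv,\qquad \widehat{E_{t,s}\phi}(\xi)=\int e^{-i\xi\cdot x}b_\xi\,\phi\,dx .$$

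The flow preserves volume. Hence $g$ has mass one, and for $\xi\neq0$ its position density at time $t$ has Fourier coefficient

$$\int_J\hat\kappa(\tau\xi)\hat\phi_s(\xi)\,ds+\widehat{E_{t,0}1}(\xi)+\int_J\widehat{E_{t,s}\phi_s}(\xi)\,ds .\tag{6}$$

Every one-dimensional marginal of $\kappa$ equals $c_p(1+v_1^2)^{-p}$. Thus $t\mapsto\hat\kappa(t\xi)$ is a fundamental solution of

$$\mathcal P_\xi=(2\pi c_p)^{-1}|\xi|^{1-2p}(|\xi|^2-\partial_t^2)^p .$$

Let $\mathcal P$ act as $\mathcal P_\xi$ on each nonzero mode and annihilate the zero mode. Choose $\chi\in C_c^\infty(-1,2)$ equal to one on $[0,1]$. It suffices to solve

$$\phi_t=\mathcal P\Big[\chi(t)\Big(R_t-1-E_{t,0}1-\int_JE_{t,s}\phi_s\,ds\Big)\Big].\tag{7}$$

Indeed, convolving (7) in time with the fundamental solution shows that (6) equals $\hat R_t(\xi)$ on $[0,1]$.

*Step 2: the main estimate.* We claim that $b_\xi$ is $C^{2p}$ in $t$ and

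$$|\partial_x^\alpha\partial_t^jb_\xi|\le C\delta|\xi|^{j-1},\qquad 0\le j\le2p,\quad\xi\ne0 .\tag{8}$$

The path $q(r)=X_{s+r\tau,s}(x,v)$ solves $q''=\tau^2F(q,s+r\tau)$ with $q(0)=x$ and $q'(0)=\tau v$. Therefore

$$X_{t,s}(x,v)=x+\tau v+\tau^2a(x,\tau v,t,s),$$

where $a(x,y,t,s)$ and its derivatives are $O(\delta)$, uniformly in $y$. It follows that

$$b_\xi=-i\tau^2\xi\cdot\int_0^1\!\!\int a\;e^{-i\tau\xi\cdot(v+\nu\tau a)}\kappa(v)\,dv\,d\nu .$$

For small $\delta$, the map $y\mapsto y+\nu\tau^2a(x,y,t,s)$ has an inverse of the form $y\mapsto y+\tau^2a'(x,y,t,s,\nu)$, where $a'$ obeys the same bounds as $a$. Substitute $u=v+\nu\tau a$. Then $v=u+\tau a'(x,\tau u,t,s,\nu)$, with Jacobian $\det(I+\tau^2\nabla_ya')$. We obtain

$$b_\xi=\tau^2\xi\cdot\mathcal I[c],\qquad \mathcal I[c]:=\int e^{-i\tau\xi\cdot u}c(x,\tau u,u,t,s)\,du ,$$

where the amplitude $c(x,y,u,t,s)$ satisfies

$$|\partial_{x,y,t}^\alpha\partial_u^{\alpha'}c|\le C\delta\langle u\rangle^{-(2p+d-1)-|\alpha'|}.\tag{9}$$

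Integration by parts in $u$ gives

$$\tau\partial_t\mathcal I[c]=\mathcal I[\tau\partial_tc-d\,c-u\cdot\nabla_uc],\qquad i\tau\xi_j\mathcal I[c]=\mathcal I[\tau\partial_{y_j}c+\partial_{u_j}c].$$

Both new amplitudes satisfy (9). Consequently each of

$$\xi_j\xi_l\,\tau^2\mathcal I[c],\qquad \xi_j\partial_t(\tau^2\mathcal I[c]),\qquad\partial_t^2(\tau^2\mathcal I[c])$$

has the form $\mathcal I[\tilde c]$ with $\tilde c$ satisfying (9). Each further time derivative costs at most a factor $C|\xi|\langle u\rangle$ under the integral, and (9) permits $2p-2$ such derivatives. This proves (8).

*Step 3: inversion.* By (8), $|\partial_x^\alpha\mathcal P_\xi(\chi b_\xi)|\le C\delta$. The Fourier matrix of $\mathcal P\chi E_{t,s}$ therefore has entries bounded by $C\delta\langle\xi-\xi'\rangle^{-p-d-2}$. This operator thus has norm at most $C\delta$ on the space $\mathcal A$ with norm $\sum_\xi\langle\xi\rangle^{p+1}|\hat\phi(\xi)|$.

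For small $\delta$, a Neumann series solves (7) in $L^\infty(J;\mathcal A)$. The solution is real, has mean zero and has norm $O(\delta)$. Since $|W_{s,0}-v|\le C\delta$ and the flow has bounded derivatives, (5) gives $|g-\kappa|\le C\delta\kappa$ and $\|g\|_p\le C$.

Finally, a parameter $\theta$ can be treated like $x$ in (8) and (9). The operator and the source in (7) are then Lipschitz in $\theta$. So is $\phi$, and since $\mathcal A\subset C^{p+1}$, so is $g$. ∎

**Theorem 3.1.** *Let $\rho\in C^\infty(\mathbb T^d\times[0,1])$ be positive, with $\int\rho_t\,dx=1$. Let $g_0\ge0$ be any Schwartz function with $\int g_0\,dv=\rho_0$. Fix an integer $k\ge d+2$ and $0<\eta<\min\rho_0$.*

*For all smooth $K,V$ and all $\gamma\ge0$, there are $T_0>0$ and a positive probability density $f_0$, with $\|f_0\|_k<\infty$ and $\|f_0-g_0\|_{L^1}\le2\eta$, such that the mean-field solution with $\sigma=0$ satisfies*

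$$\int f_t(x,v)\,dv=\rho(x,t)\qquad\text{on }\mathbb T^d\times[0,T_0].$$

*The time $T_0$ depends on the model only through bounds on $\gamma$ and on finitely many derivatives of $K$ and $V$. If $(K,V)$ is affine in $\theta\in[0,1]$, then $f_0$ can be chosen Lipschitz in $\theta$ for $\|\cdot\|_k$.*

*Proof.* Extend $\rho$ smoothly, with unit mass, to small negative times. Since $\rho$ is prescribed, $F=-\nabla V-\nabla K*\rho$ is a known field. A particle that moves in this field and has position density $\rho$ solves the nonlinear equation.

The time change $s=(1-e^{-\gamma t})/\gamma$ turns $\ddot X=F-\gamma\dot X$ into $X''=e^{2\gamma t}F$ and preserves the initial velocity. We may therefore assume $\gamma=0$.

Transport $(1-\eta/\rho_0)g_0$ along the flow of $F$, and call its position density $\rho'$. The function $R=(\rho-\rho')/\eta$ is smooth, has unit mass, and equals one at $t=0$. Hence $T_0^2F(x,T_0t)$ and $R(x,T_0t)-1$ are $O(T_0)$ in $C^n(\mathbb T^d\times J)$, including derivatives in $\theta$.

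For small $T_0$, apply Lemma 3.1 with $p=k$ to these rescaled functions. The density

$$f_0(x,v)=\Big(1-\frac{\eta}{\rho_0(x)}\Big)g_0(x,v)+\eta\,T_0^d\,g(x,T_0v)$$

produces the position density $\rho'+\eta R=\rho$ and has the stated properties. ∎

**Remark 3.1.** The construction replaces a mass $\eta$ of particles by fast ones. Over a short window, the density of an attracting swarm is thus also the density of a repelling swarm and of a free gas. The same is true of any smooth positive solution of the first-order equations of [1] on the torus, so the density does not even reveal the order of the dynamics.

## 4. Algorithm

From now on $d\in\{2,3\}$. The algorithm of [1] averages the histograms of different experiments. We subtract two of them:

$$D_\ell(a)=Y^{(1)}_\ell(a)-Y^{(2)}_\ell(a).$$

The correlation of $D$ between two voxels comes mainly from particles that visit both. For a function $\varphi(x,v,t)$ and a lag $n\ge1$, we accordingly define

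$$H_n(\varphi)=\frac h{2N}\sum_{\ell=0}^{L-n}\sum_a\sum_{j\in\mathbb Z^d}\varphi\Big(\big(a+\tfrac j2\big)h,\ \frac jn,\ \ell h\Big)D_\ell(a)\,D_{\ell+n}(a+j).$$

### 4.1. Hyperparameter Selection

**Lags.** A short lag resolves velocities poorly, while a long lag has a large variance. We combine lags on all dyadic scales.

Let $\Lambda(u)=\prod_i(1-|u_i|)_+$, and let $I_m\varphi(v)=\sum_j\varphi(j/m)\Lambda(mv-j)$ be multilinear interpolation in $v$. Let $m_*$ be the power of two in $[h^{-1/2},2h^{-1/2})$. Put

$$\tilde I_m=I_m\Big(1-\frac{\Delta_v}{12m^2}\Big),\qquad\psi_1=\tilde I_1\psi,\qquad\psi_m=(\tilde I_m-\tilde I_{m/2})\psi\quad(m=2,4,\dots,m_*).$$

Our estimator of $\langle\psi,f\rangle$ is

$$\mathcal H(\psi)=\sum_{m=1,2,4,\dots,m_*}\big(3H_m-3H_{2m}+H_{3m}\big)(\psi_m).\tag{10}$$

It requires no knowledge of the model or of $\beta$.

**Library and test functions.** Let $K$ and $V$ lie in the spans of smooth functions $(K_j)$ and $(V_j)$. Let $\mathbf w^\star$ collect their coefficients together with $\gamma$ and $\sigma^2$. For finitely many smooth test functions $\psi^{(k)}$, identity (4) reads $\mathbf b=\mathbf G\mathbf w^\star$. Here $\mathbf b_k$ is the left side of (4), and the $k$th row of $\mathbf G$ consists of the pairings of $f$ with

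$$\nabla_v\psi^{(k)}\cdot\nabla K_j*\rho,\qquad\nabla_v\psi^{(k)}\cdot\nabla V_j,\qquad v\cdot\nabla_v\psi^{(k)},\qquad-\tfrac12\Delta_v\psi^{(k)}.$$

Terms with known coefficients are moved into $\mathbf b$.

> **Algorithm 1.**
> 1. Form $D$ and the measures $U_\ell=N^{-1}\sum_aY^{(1)}_\ell(a)\,\delta_{ah}$.
> 2. In $\mathbf G$ and $\mathbf b$, replace $\rho_{\ell h}$ by $U_\ell$ and $\langle\cdot,f\rangle$ by $\mathcal H$. Call the results $\widehat{\mathbf G}$ and $\widehat{\mathbf b}$.
> 3. Return the least-squares solution $\widehat{\mathbf w}=\widehat{\mathbf G}^\dagger\widehat{\mathbf b}$.

### 4.2. Computational Complexity

Level $m$ of (10) has $O(h^{-d-1}m^d)$ terms. Direct summation therefore costs $O(h^{-3d/2-1})$ operations per entry of the linear system. After binning, the cost does not depend on $N$.

### 4.3. Convergence

**Assumptions 1.**

(I) The quantities $\|K\|_{C^{12}}$, $\|V\|_{C^{12}}$, $\|f_0\|_{12}$, $\gamma$, $\sigma$ and $\beta$ are at most $A$.

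(II) All test functions are supported in a fixed compact subset of $\mathbb T^d\times\mathbb R^d\times(0,T)$.

(III) $N\ge N_0$ and $h\le h_0$.

The constants $N_0$, $h_0$ and $C$ depend only on $A$, $T$ and the compact set. Any of $\gamma,\sigma,\beta$ may vanish. In the lemmas we normalize $\|\psi\|_{C^6}\le1$.

**Remark 4.1.** The forces are bounded, so $|W_t-e^{-\gamma t}W_0|\le C(1+\sup_{s\le T}|B_s|)$. In particular the velocities have eight bounded moments.

By repeated use of Itô's formula, $\partial_t^j\mathbb E\phi(X_t)$ is the expectation of a polynomial of degree at most $j$ in $W_t$. Its coefficients involve derivatives of $\phi$ of order at most $j$ and of $F$ of order at most $j-2$. By induction, $F$ and the functions $\nabla K_j*\rho$ are bounded in $C^7(\mathbb T^d\times[0,T])$.

The noise is additive, so the stochastic flow and its inverse have deterministic derivative bounds. Hence $f_t$ is bounded in $C^6$.

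The first lemma shows that the levels $\psi_m$ are small and oscillatory. Let $\omega$ be the piecewise linear function with $\omega(j)=(-1)^j$ for $j\in\mathbb Z$.

**Lemma 4.1.** *The $\psi_m$ have uniformly bounded supports and satisfy $|\partial_x^\alpha\psi_m|\le Cm^{-2}$ for $|\alpha|\le2$. If $m$ divides $n$, then $I_n\psi_m=\psi_m$. Moreover*

$$\psi_m=\frac1{4m^2}\sum_{i=1}^d\omega(mv_i)\,\partial_{v_i}^2\psi+O(m^{-3}).\tag{11}$$

*Proof.* The first statements follow from the $O(m^{-2})$ interpolation error and the nesting of the grids. Formula (11) is trivial for $m=1$. For $m\ge2$, Taylor's formula at $v=j/m$ gives

$$I_{m/2}\psi=\psi+\frac1{2m^2}\sum_{i:\,j_i\text{ odd}}\partial_{v_i}^2\psi+O(m^{-3}).$$

The two Laplacian corrections contribute $\Delta_v\psi/(4m^2)+O(m^{-3})$ to $\psi_m$. This proves (11) at the nodes. Interpolation extends it to all $v$. ∎

Next we compute what a single particle contributes. For $x\in Q_a$ and $y\in Q_{a+j}$ let

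$$G_\ell(x,y)=\psi_m\big((a+j/2)h,\ j/n,\ \ell h\big),\qquad n\in\{m,2m,3m\},$$

using the shortest representative $j$. Put $\tau=nh\le6h^{1/2}$. Then $|G_\ell|\le Cm^{-2}\mathbf 1\{|x-y|\le C\tau\}$. For the mean-field particle define

$$\bar H_{n,m}=h\sum_\ell\mathbb E\,G_\ell(X_{\ell h},X_{\ell h+\tau}).$$

**Lemma 4.2.** $\ \sum_m(3\bar H_{m,m}-3\bar H_{2m,m}+\bar H_{3m,m})=\langle\psi,f\rangle+O(h^2)$.

*Proof.* Fix $t=\ell h$. Let $\bar W$ be the mean velocity over $[t,t+\tau]$, and let $f^\tau$ be the density of $(X_t+\tau\bar W/2,\bar W)$.

*Expansion in the lag.* Put $\tau=\delta^2$. Given $(X_t,W_t)=(x,w)$, the rescaled motion on $s\in[0,1]$ is

$$x_s=x+\delta^2\int_0^sw_r\,dr,\qquad w_s=w+\delta^2\int_0^s\big(F(x_r,t+\delta^2r)-\gamma w_r\big)dr+\delta\sigma b_s,$$

where $b$ is an independent Brownian motion. These equations make sense for either sign of $\delta$.

Let $\bar w=\int_0^1w_s\,ds$. The map $\Psi_\delta(x,w)=(x+\delta^2\bar w/2,\bar w)$ has derivative $I+O(\delta^2)$, so it is a diffeomorphism. Its derivatives in $(\delta,x,w)$ up to order seven are polynomially bounded in $|w|+\sup|b|$. When $\bar w$ is bounded, $|w|\le C(1+\sup|b|)$. Thus

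$$f^{\delta^2}=\mathbb E\big[(f_t\circ\Psi_\delta^{-1})\,|\det D\Psi_\delta^{-1}|\big]$$

is bounded in $C^6$ as a function of $(\delta,x,v)$, locally in $v$. It is even in $\delta$, by the symmetry $b\mapsto-b$. It is therefore a quadratic polynomial in $\tau$ up to $O(\tau^3)$, and

$$3f^\tau-3f^{2\tau}+f^{3\tau}=f_t+O(\tau^3).\tag{12}$$

*Binning.* The event $\tau|\bar W|>1/4$ has probability $O(\tau^4)=O(h^2)$. Outside it, winding around the torus plays no role.

For a given mean velocity $v$, consider the midpoints of paths that start in $Q_a$ and end in $Q_{a+j}$. They form the intersection of two congruent cubes. This is a box with center $(a+j/2)h$ and volume $h^d\Lambda(nv-j)$. Apply the midpoint rule on this box, and then to the sum over $a$. Since $I_n\psi_m=\psi_m$,

$$\mathbb E\,G_\ell(X_t,X_{t+\tau})=\iint\psi_mf^\tau\,dx\,dv+O(m^{-2}h^2).$$

Now use (12) and sum over $m$. The errors total $O(h^2+\sum_m m^{-2}(mh)^3)=O(h^2)$, and the main terms add up to $\iint(\tilde I_{m_*}\psi)f_t$.

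*Interpolation.* With $\Lambda_m=m^d\Lambda(m\,\cdot)$, we have

$$\int(I_m\varphi)f_t\,dv=m^{-d}\sum_j\varphi(j/m)\,(\Lambda_m*f_t)(j/m).$$

For compactly supported $\varphi\in C^4$ and $d\le3$, Poisson summation replaces the right side by $\int\varphi\,(\Lambda_m*f_t)\,dv$ with error $O(m^{-4})$. Also $\Lambda_m*f_t=f_t+\Delta_vf_t/(12m^2)+O(m^{-4})$. After integration by parts, the correction in $\tilde I_m$ cancels the Laplacian term. Hence

$$\iint(\tilde I_{m_*}\psi)f_t=\iint\psi f_t+O(h^2).$$

Finally, $t\mapsto\iint\psi f_t$ is $C^2$ with compact support, so the sum over frames has error $O(h^2)$. ∎

The coupling (3) is too weak to control the variance, because bin indicators are discontinuous. We need a direct estimate of the dependence between particles.

Given times $s\le t$, let $Z=(X_s,\bar W)$, where $\bar W$ is the mean velocity over $[s,t]$ and $\bar W=W_s$ if $s=t$. The variable $Z$ determines both $X_s$ and $X_t$. Put $\|\varphi\|_*=\iint|\varphi|\langle v\rangle^{-d-1}dx\,dv$. Call $\varphi$ *centered* if $\mathbb E\varphi(Z)=0$ for the mean-field particle.

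**Lemma 4.3.** *There is $T_1>0$, depending only on the bounds for the force gradients and the friction, such that the following holds for intervals $[s,t]$ of length at most $T_1$. One may take $T_1=T$ if those bounds are small enough in terms of $T$.*

*(a) For one particle in a prescribed field $F'$ that is bounded in $C^3_x$, the density $q^{F'}$ of $Z$ is linear in $f_0$, and*

$$|q^{F'}|\le C\|f_0\|_{12}\langle v\rangle^{-d-1},\qquad|q^{F'}-q^{F''}|\le C\langle v\rangle^{-d-1}\int_0^T\|F'-F''\|_{C^1}dt .$$

*(b) Take $r\le4$ distinct particles from the two experiments, each with its own interval. The joint density $q$ of $Z^1,\dots,Z^r$ satisfies $q+|\nabla q|\le C\prod_i\langle v_i\rangle^{-d-1}$.*

*(c) If $c$ of the bounded measurable functions $\varphi_1,\dots,\varphi_r$ are centered, then*

$$\Big|\mathbb E\prod_{i=1}^r\varphi_i(Z^i)\Big|\le CN^{-c/2}\prod_{i=1}^r\|\varphi_i\|_* .$$

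*Proof.* (a) Fix the Brownian path. The map $\Psi$ from the initial state to $Z$ is the flow up to time $s$, followed by $(x,w)\mapsto(x,\bar W)$. Choose $T_1$ so that $|\partial_w\bar W-I|\le1/2$. Then $\Psi$ is a diffeomorphism, and $\Psi$ and $\Psi^{-1}$ have deterministic derivative bounds. We have

$$q^{F'}=\mathbb E\big[(f_0\circ\Psi^{-1})\,|\det D\Psi^{-1}|\big].$$

By Remark 4.1, $\langle\bar W\rangle\le C\langle W_0\rangle(1+\sup|B|)$. This transfers the decay of $f_0$ to $q^{F'}$. For the second bound, differentiate the same formula along the segment from $F'$ to $F''$. By Gronwall's inequality, the derivatives of $\Psi$ and $D\Psi$ along the segment are at most $C\int\|F'-F''\|_{C^1}dt$.

(b) The experiments are independent, so in (b) and (c) we may take all $r$ particles from the same one. In the interaction sum of (1), replace their weights $1/N$ by masses $\mu=(\mu_1,\dots,\mu_r)\in[0,1/N]^r$. Let $\mathcal G$ be generated by the initial states and noises of the other particles.

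In the maximum norm on the $N$ states, the derivatives of the drift with respect to the states and $\mu$ are bounded independently of $N$. Fix $\mathcal G$ and all noises, and let $\Psi_\mu$ send the $r$ initial states to $(Z^1,\dots,Z^r)$. By Gronwall's inequality, its derivatives of orders one to three in these states and in $\mu$ are bounded by a deterministic constant.

The map $\Psi_0$ is a product of maps of the kind in (a), and $|D\Psi_\mu-D\Psi_0|\le C/N$. For $N\ge N_0$, $\Psi_\mu$ is therefore a diffeomorphism whose inverse also has bounded derivatives. Change variables and average over the $r$ noises as in (a). The conditional density $q_\mu$ given $\mathcal G$ then satisfies

$$|\partial^\alpha q_\mu|\le C\prod_i\langle v_i\rangle^{-d-1},\qquad|\alpha|\le2,\tag{13}$$

for derivatives in all variables, including $\mu$. This proves (b).

(c) Normalize $\|\varphi_i\|_*=1$. Let $\Phi(\mu)$ be the conditional expectation of the product given $\mathcal G$. Let $\mu^{(j)}$ give mass $1/N$ to particle $j$ and zero to the other $r-1$. By (13) and Taylor's formula,

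$$\Phi(1/N,\dots,1/N)=\sum_j\Phi(\mu^{(j)})-(r-1)\Phi(0)+O(N^{-2}).\tag{14}$$

Let $F^0$ and $F^j$ be the random force fields for the masses $0$ and $\mu^{(j)}$. They differ from each other, and from the field of (1), by $O(1/N)$ in $C^1$. Put

$$\delta=N^{-1/2}+\int_0^T\|F^0-F\|_{C^1}dt .$$

Then $\delta\le C$, and (3) gives $\mathbb E\delta^4\le CN^{-2}$.

Let $a_i(F')=\int\varphi_iq^{F'}$. By (a), these numbers are bounded and $a_i(F^j)=a_i(F^0)+O(1/N)$. If $\varphi_i$ is centered, both $a_i(F^0)$ and $a_i(F^j)$ are $O(\delta)$.

Massless particles do not affect the field and move independently in it. Hence

$$\Phi(0)=\prod_ia_i(F^0),\qquad\Phi(\mu^{(j)})=\mathbb E\Big[\varphi_j(Z^j)\prod_{i\ne j}a_i(F^j)\,\Big|\,\mathcal G\Big].$$

By (13), $\mathbb E[\,|\varphi_j(Z^j)|\mid\mathcal G]\le C$ and $\mathbb E[\varphi_j(Z^j)\mid\mathcal G]=a_j(F^0)+O(1/N)$. Replacing the factors one at a time gives

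$$|\Phi(\mu^{(j)})-\Phi(0)|\le CN^{-1}\delta^{(c-2)_+}\le C\delta^c .$$

Also $|\Phi(0)|\le C\delta^c$. Taking expectations in (14) proves (c). ∎

**Lemma 4.4.** *For $n\in\{m,2m,3m\}$ and $\tau=nh$,*

$$\|H_n(\psi_m)-\bar H_{n,m}\|_{L^2}\le Cm^{-2}\Big(N^{-1/2}+\sqrt{h\tau^d\log(2m)}\Big).$$

*Proof.* Write $2NH_n(\psi_m)=g(D,D)$, where $g$ is a bilinear form on arrays indexed by voxels. Its entries $g_{\alpha\alpha'}$ are $O(hm^{-2})$, and each row and column has $O(n^d)$ nonzero entries.

Number the particles of both experiments from $1$ to $2N$. Let $e_i(\alpha)$ indicate that particle $i$ occupies voxel $\alpha$. Let $p(\alpha)\le Ch^d$ be the corresponding mean-field probability, and put $u_i=e_i-p$. Then

$$D=\sum_is_iu_i+\zeta,$$

where $s_i=\pm1$ records the experiment and $\zeta$ is the difference of the false counts.

Put $\Sigma=m^{-4}h\tau^d$. Since $d\ge2$ and $\tau\le6h^{1/2}$, we have $m^{-4}\tau^{2d}\le C\Sigma$. The bounds on $g$ and $p$ give, for all $i$ and $j$,

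$$g(u_i,u_j)=g(e_i,e_j)+O(m^{-2}\tau^d).\tag{15}$$

*Step 1: diagonal terms.* We have $g(e_i,e_i)=h\sum_\ell G_\ell(X^i_{\ell h},X^i_{\ell h+\tau})$. For each $\ell$, center the summand and apply Lemma 4.3(c) with $r=c=2$. Minkowski's inequality then gives

$$\Big\|\frac1{2N}\sum_ig(e_i,e_i)-\bar H_{n,m}\Big\|_{L^2}\le Cm^{-2}N^{-1/2}.$$

It remains to show that the off-diagonal sum and the terms containing $\zeta$ have second moments $O(N^2\Sigma\log(2m))$.

*Step 2: three or four distinct particles.* Expand the square of $\sum_{i\ne j}s_is_jg(u_i,u_j)$. As a function of $Z$, each $u(\alpha)$ is centered, with $\|u(\alpha)\|_*\le Ch^d$.

There are $O(N^4)$ terms with four distinct particles. By Lemma 4.3(c) with $c=4$, each has expectation bounded by

$$CN^{-2}\Big(h^{2d}\sum_{\alpha,\alpha'}|g_{\alpha\alpha'}|\Big)^2\le CN^{-2}m^{-4}\tau^{2d}.$$

There are $O(N^3)$ terms with three distinct particles. The repeated particle contributes a function $u(\alpha)u(\alpha')$. Since $\sum_a|u(\ell,a)|\le2$, we have $\sum_{\alpha,\alpha'}\|u(\alpha)u(\alpha')\|_*\le Ch^{-2}$.

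By linearity and a fixed partition of unity, we may assume that $\psi$ is supported in a time interval of length $T_1/2$. We may also assume $\tau\le T_1/2$. Lemma 4.3(c), with $c=2$, then bounds each such term by

$$CN^{-1}h^{-2}(hm^{-2}n^dh^d)^2=CN^{-1}m^{-4}\tau^{2d}.$$

Both groups contribute $O(N^2\Sigma)$.

*Step 3: two distinct particles.* There are $O(N^2)$ remaining terms. By Cauchy–Schwarz and (15), it suffices to show for $i\ne j$ that

$$\mathbb E\,g(e_i,e_j)^2\le C\Sigma\log(2m).\tag{16}$$

Expand the square into a double sum over frames. Equal frames contribute $O(\Sigma)$. For frames $t=\ell h$ and $t+\varrho$, with $\varrho=kh>0$, let $\pi(x,y,x',y')$ be the density of

$$(X^i_t,\ X^j_{t+\tau},\ X^i_{t+\varrho},\ X^j_{t+\varrho+\tau}).$$

Lemma 4.3(b) gives

$$\pi+\varrho|\nabla_y\pi|\le C\,\Gamma_\varrho(x'-x)\,\Gamma_\varrho(y'-y),\qquad\Gamma_\varrho(z)=\varrho^{-d}\sum_{\nu\in\mathbb Z^d}\Big\langle\frac{z+\nu}{\varrho}\Big\rangle^{-d-1}.$$

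Since $\int\Gamma_\varrho\le C$ and $\Gamma_\varrho\le C\varrho^{-d}$,

$$\int_{|x-y|,\,|x'-y'|\le C\tau}\Gamma_\varrho(x'-x)\,\Gamma_\varrho(y'-y)\le C\tau^d\min\{1,(n/k)^d\}.\tag{17}$$

We now use the oscillation in (11). It writes $G_\ell$ as a sum of $d$ functions $G^l$ of size $O(m^{-2})$, plus an error $O(m^{-3})$. Shifting $y$ by $n/m$ bins in direction $l$ reverses the sign of $G^l$, again up to $O(m^{-3})$. All these functions are supported in $|x-y|\le C\tau$.

Average the integral of $G^lG_{\ell+k}\pi$ with its shifted version. Apart from the $O(m^{-3})$ errors, this replaces $\pi$ by half the difference between $\pi$ and its shift. The shift has length at most $3h\le3\varrho$, so the difference is bounded by $Ck^{-1}\Gamma_\varrho(x'-x)\Gamma_\varrho(y'-y)$. By (17),

$$\Big|\int G_\ell(x,y)\,G_{\ell+k}(x',y')\,\pi\Big|\le Cm^{-4}\tau^d\Big(\frac1m+\frac1k\Big)\min\{1,(n/k)^d\}.$$

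The sum of the last two factors over $k\ge1$ is $O(\log(2m))$, because $d\ge2$. Multiplying by $h^2$ and summing over $\ell$ proves (16).

*Step 4: false counts.* The entries of $\zeta$ are independent and centered, with variance $2\lambda\le CNh^d$. The form $g$ links each frame only to a later one. Hence

$$\mathbb E\,g(\zeta,\zeta)^2=4\lambda^2\sum g_{\alpha\alpha'}^2\le CN^2\Sigma .$$

For fixed $\alpha$, the function $\varphi=\sum_{\alpha'}g_{\alpha\alpha'}u(\alpha')$ is centered, with $|\varphi|\le Chm^{-2}$ and $\|\varphi\|_*\le Chm^{-2}\tau^d$. Lemma 4.3 gives $\mathbb E(\sum_is_i\varphi(Z^i))^2\le CNh^2m^{-4}\tau^d$. Multiplying by $2\lambda$ and summing over the $O(h^{-d-1})$ voxels gives

$$\mathbb E\,g\Big(\zeta,\sum_is_iu_i\Big)^2\le CN^2\Sigma .$$

The transposed term is handled in the same way. ∎

**Theorem 4.1.** *Let $d\in\{2,3\}$ and let Assumptions 1 hold. Then*

$$\big\|\mathcal H(\psi)-\langle\psi,f\rangle\big\|_{L^2}\le C\|\psi\|_{C^6}\big(N^{-1/2}+h^{(d+1)/2}\big).$$

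*Proof.* Combine Lemmas 4.2 and 4.4. Since $d\le3$, the dyadic series $\sum_mm^{d/2-2}\sqrt{\log(2m)}$ converges, and $h^2\le h^{(d+1)/2}$. ∎

**Theorem 4.2.** *Suppose in addition that $|\mathbf w^\star|\le A$ and that $\mathbf G$ has full column rank, with smallest singular value at least $s_0>0$. Then Algorithm 1 satisfies*

$$\mathbb E\min\{1,|\widehat{\mathbf w}-\mathbf w^\star|\}\le\frac C{s_0}\big(N^{-1/2}+h^{(d+1)/2}\big),$$

*where $C$ also depends on the library and the test functions.*

*Proof.* Theorem 4.1 controls every entry of the linear system, except for the effect of replacing $\rho$ by $U$.

To bound this effect, write $\mathcal H(\psi)=h\sum_\ell\mathcal H_\ell(\psi(\cdot,\ell h))$. Estimate (15) and Steps 2–4 of Lemma 4.4 use no regularity in time, so they apply to a function supported on one frame. For such a function $g(e_i,e_i)=O(hm^{-2})$. Summing over $m$ and dividing by $h$ gives

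$$\|\mathcal H_\ell(\varphi)\|_{L^2}\le C\|\varphi\|_{C^6}.$$

Lemma 4.3(c), the Poisson variance and the midpoint rule give, for $\xi\ne0$,

$$\|\hat U_\ell(\xi)-\hat\rho_{\ell h}(\xi)\|_{L^2}\le C|\xi|^2(N^{-1/2}+h^2).$$

The replacement changes an entry of the matrix by

$$h\sum_\ell\sum_{\xi\ne0}\big(\hat U_\ell(\xi)-\hat\rho_{\ell h}(\xi)\big)\,\widehat{\nabla K_j}(\xi)\cdot\mathcal H_\ell\big(e^{i\xi\cdot x}\nabla_v\psi^{(k)}\big).$$

By Cauchy–Schwarz and the smoothness of $K_j$, this has $L^1$ norm $O(\varepsilon_{N,h})$. Thus $\mathbb E\|\widehat{\mathbf G}-\mathbf G\|+\mathbb E|\widehat{\mathbf b}-\mathbf b|\le C\varepsilon_{N,h}$.

On the event $\|\widehat{\mathbf G}-\mathbf G\|\le s_0/2$ we have $|\widehat{\mathbf w}-\mathbf w^\star|\le2s_0^{-1}|\widehat{\mathbf b}-\widehat{\mathbf G}\mathbf w^\star|$. By Markov's inequality, the complementary event has probability at most $C\varepsilon_{N,h}/s_0$. ∎

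**Remark 4.2 (the rank condition).** The matrix $\mathbf G$ is the one that weak-form regression would use if velocities were observed. Its rank can be checked directly.

Assume $\rho>0$. Suppose that a perturbation $(\tilde K,\tilde V,\tilde\gamma,\tilde s)$ of $(K,V,\gamma,\sigma^2)$ is annihilated by the rows of all test functions. With $\mathcal E=\nabla\tilde V+\nabla\tilde K*\rho$, the Fourier transform of $f$ in $v$ then satisfies

$$i\eta\cdot\mathcal E\,\hat f-\tilde\gamma\,\eta\cdot\nabla_\eta\hat f-\tfrac12\tilde s|\eta|^2\hat f=0 .$$

If $\tilde\gamma\ne0$, integration along rays shows that every velocity profile $f_t(x,\cdot)$ is Gaussian and that $\tilde s\ne0$. If $\tilde\gamma=0$, then $\tilde s=0$ and $\mathcal E=0$.

Some finite family of test functions therefore gives full rank whenever both of the following hold:

- either $\sigma$ is known, or some velocity profile is not Gaussian;
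- no nonzero combination of the unknown library terms has $\mathcal E\equiv0$.

## 5. Examples

We give two families on which no estimator improves the rate of Theorem 4.2. In this section $M\ge2$ and $\beta>0$ are fixed, and constants may depend on them and on the family.

We use Le Cam's two-point bound. If two parameter values at distance $\epsilon$ produce data within total variation $1/2$, then every estimator errs by at least $\epsilon/2$, with probability at least $1/4$, under one of them.

For a law $P$ of one particle's path and a set $S$ of frames, let $P_S$ be the joint law of the bins it occupies at those frames.

**Lemma 5.1.** *Let $P$ and $P'$ have the same position marginals. The total variation distance between the data generated by independent particles with these laws satisfies*

$$\mathrm{TV}^2\le M^2N^2\sum_{|S|\ge2}\lambda^{-|S|}\|P_S-P'_S\|_{\ell^2}^2 .$$

*Proof.* Change the laws of the $MN$ particles one at a time. Adding the independent counts of the other particles cannot increase total variation. Each step therefore costs at most the distance between the two laws of one particle plus the false counts.

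Suppose that particle occupies the bins $(a_\ell)$. Relative to the false counts alone, the data have density $\prod_\ell Y_\ell(a_\ell)/\lambda$. The inner product of two such densities is

$$\prod_\ell\big(1+\lambda^{-1}\mathbf 1\{a_\ell=a'_\ell\}\big).$$

Expand this product and integrate against $(P-P')^{\otimes2}$. The squared $L^2$ distance between the two one-particle densities equals $\sum_S\lambda^{-|S|}\|P_S-P'_S\|^2_{\ell^2}$. The terms with $|S|\le1$ vanish. ∎

Say that $S$ has *span* $n$ if $\max S-\min S=n$. When $T\le T_1$, Lemma 4.3(a), applied to the first and last frames, gives

$$\max P_S\le Ch^{2d}(nh)^{-d}=Ch^dn^{-d}.\tag{18}$$

For given first and last frames, the weights $\lambda^{-|S|}$ sum to $\lambda^{-2}(1+1/\lambda)^{n-1}$. If $N\ge h^{-d-1}$, then $L/\lambda\le T/\beta$. The sum is then $O(\lambda^{-2})$, and its part with $|S|\ge3$ is $O(n\lambda^{-3})$.

### 5.1. Local Model in Equilibrium

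Fix any $T$, a smooth nonconstant $V_1$, and $\delta>0$ small in terms of $T$ and $V_1$. For $\theta\in[1,2]$ take

$$K=0,\quad V=\theta\delta V_1,\quad\gamma=\delta/\theta,\quad\sigma^2=2\delta,\quad f_0\propto\exp\big(-\delta V_1(x)-|v|^2/(2\theta)\big).$$

Each $f_0$ is stationary, and $\rho\propto e^{-\delta V_1}$ does not depend on $\theta$. Since $\sigma$ is known, Remark 4.2 and compactness show that Theorem 4.2 applies uniformly in $\theta$.

**Theorem 5.1.** *For this family there is $c>0$ such that, for all $N$ and $h$,*

$$\inf_{\hat\theta}\sup_{\theta\in[1,2]}\mathbb P_\theta\big(|\hat\theta-\theta|\ge c\,\varepsilon_{N,h}\big)\ge\tfrac14 .$$

*The minimax error is therefore of order exactly $N^{-1/2}+h^{(d+1)/2}$.*

*Proof.* Let $P$ and $P'$ be the one-particle path laws for $\theta=1$ and $\theta=1+\epsilon$. By Girsanov's theorem, $dP'/dP=R_0\exp(\mathcal M-\frac12[\mathcal M])$. Here $R_0$ is the ratio of the initial densities, and $\mathcal M$ is a stochastic integral with quadratic variation $[\mathcal M]\le C\epsilon^2\int_0^T\langle W_t\rangle^2dt$. Hölder's inequality gives

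$$\mathbb E\Big(\frac{dP'}{dP}\Big)^2\le\big(\mathbb Ee^{4\mathcal M-8[\mathcal M]}\big)^{1/2}\big(\mathbb ER_0^8\big)^{1/4}\big(\mathbb Ee^{12[\mathcal M]}\big)^{1/4}.$$

The first factor is at most one. For small $\epsilon$, the second is $1+O(\epsilon^2)$ by a Gaussian integral. So is the third, by Jensen's inequality in time and stationarity. Thus $\chi^2(P'\|P)\le C\epsilon^2$.

If $N\le h^{-d-1}$, Pinsker's inequality gives $\mathrm{TV}^2\le CN\epsilon^2$. This holds even if all trajectories are observed.

Now let $N\ge h^{-d-1}$. Our choice of $\delta$ allows $T_1=T$. Data processing and (18) give, for $S$ of span $n$,

$$\|P_S-P'_S\|_{\ell^2}^2\le(\max P_S)\,\chi^2(P'\|P)\le C\epsilon^2h^dn^{-d}.$$

By Lemma 5.1,

$$\mathrm{TV}^2\le CN^2\lambda^{-2}\epsilon^2h^{d-1}\sum_{n\ge1}n^{-d}\le C\epsilon^2h^{-d-1}.$$

In both cases $\mathrm{TV}\le1/2$ when $\epsilon$ is a small multiple of $\varepsilon_{N,h}$. ∎

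### 5.2. Nonlocal Model out of Equilibrium

Let $\rho$ be any smooth positive evolution of probability densities, and let $K_1,V_0,V_1$ be smooth. For $\theta\in[0,1]$ take

$$K=\theta K_1,\qquad V=V_0+\theta V_1,\qquad\gamma=\sigma=0 .$$

Theorem 3.1, with $k=12$, provides initial densities $f_0^\theta$ that all produce $\rho$ on a common interval $[0,T_0]$. Fix $T\le\min\{T_0,T_1\}$.

**Theorem 5.2.** *For this family there is $c>0$ such that, for small $h$ and all $N\ge h^{-2d-2}$,*

$$\inf_{\hat\theta}\sup_{\theta\in[0,1]}\mathbb P_\theta\big(|\hat\theta-\theta|\ge c\,h^{(d+1)/2}\big)\ge\tfrac14 .$$

*If $\nabla V_1+\nabla K_1*\rho$ is not identically zero on $[0,T]$, Algorithm 1 attains this rate.*

*Proof.* The last statement follows from Theorem 4.2, Remark 4.2 and compactness. For the lower bound, compare $0$ with $\theta=c_1h^{(d+1)/2}$, where $c_1$ is small.

*Independent particles.* First use independent mean-field particles, with path laws $P^0$ and $P^\theta$. Their fields and initial densities differ by $O(\theta)$.

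Let $S$ have span $n$. If $|S|=2$, Lemma 4.3(a) bounds $P^\theta_S-P^0_S$ by $C\theta$ in $\ell^1$ and by $C\theta h^dn^{-d}$ in $\ell^\infty$. If $|S|\ge3$, then (18) bounds its squared $\ell^2$ norm by $Ch^dn^{-d}$. Since $\lambda\ge\beta h^{-d-2}$, Lemma 5.1 gives

$$\mathrm{TV}^2\le Ch^{-d-1}\big(\theta^2+\lambda^{-1}\log(1/h)\big)\le C\big(c_1^2+h\log(1/h)\big).$$

*Restoring the interaction.* At parameter $0$ the particles are already independent. At parameter $\theta$, (3) and Markov's inequality show that, outside an event of probability $1/8$, every particle in every experiment stays within $\delta=C\theta N^{-1/2}\le h$ of its mean-field copy.

Outside that event, the two counts in a voxel differ by at most the number of copies within $\delta$ of the boundary of the bin. This number is binomial, with mean at most $\nu=C\theta N^{1/2}h^{d-1}$.

Shifting a Poisson variable of mean $\lambda$ by one gives a $\chi^2$ divergence of $1/\lambda$. By the triangle inequality, a shift by $z$ costs at most $|z|\lambda^{-1/2}$ in Hellinger distance. Condition on the particles and use the subadditivity of squared Hellinger distance over voxels. The interacting and independent data are then within total variation

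$$\frac18+C\Big(h^{-d-1}\,\frac{\nu+\nu^2}{\lambda}\Big)^{1/2}\le\frac18+C\big(\theta h^{-1}+\theta^2h^{-3}\big)^{1/2}\le\frac18+Cc_1^{1/2},$$

where we used $N\ge h^{-2d-2}$ and $d\ge2$. For small $c_1$ and $h$, the two distances sum to at most $1/2$. ∎

In particular, within this family, a free gas cannot be reliably distinguished from a gas with interaction strength $c_1h^{(d+1)/2}$, however large $N$ becomes.

## 6. Discussion

In the first-order setting of [1], the mean of a histogram is the signal and its fluctuations are error. For inertial systems these roles can be reversed. The mean may fit every model, while the fluctuations determine the phase-space density and hence the forces. The effective sample size is then the smaller of the number of particles and the number of voxels.

Two restrictions in Theorem 3.1 cannot simply be dropped. On $\mathbb R^d$, the center of mass of a free gas must move linearly. With $\sigma>0$ and no force, the density is analytic in $x$ at positive times. We make no claim that the density fails to identify generic models with $\sigma>0$, or generic models observed over long times.

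Theorems 4.1 and 4.2 hold for any $T$ and include exact histograms. Our lower bounds use $\beta>0$, and we have not proved that the term $h^{(d+1)/2}$ is necessary when $\beta=0$. The optimal rates for a single experiment, for other dimensions, and for singular interactions also remain open.

## References

1. D. A. Messenger, D. M. Bortz. Learning mean-field equations from particle data using WSINDy. *Physica D* 439 (2022). arXiv:2110.07756.
2. V. Wei, F. Lu. Learning interacting particle systems from unlabeled data. arXiv:2604.02581.
3. J. Miller, S. Tang, M. Zhong, M. Maggioni. Learning theory for inferring interaction kernels in second-order interacting agent systems. arXiv:2010.03729.
4. V. Guan, L. Atanackovic, K. Neklyudov. A call to Lagrangian action: learning population mechanics from temporal snapshots. arXiv:2605.08550.
5. F. Sergeev et al. Simulation-free learning of population dynamics with Wasserstein Lagrangian residuals. arXiv:2610.03679.
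6. G. Manfredi. Density functional theory for collisionless plasmas: equivalence of fluid and kinetic approaches. arXiv:1912.06549.
7. S. Le Bouëdec. On the invertibility of the potential-density mapping for the Vlasov–Poisson system in analytic spaces. arXiv:2609.08586.
8. N. T. Maitra, K. Burke. Demonstration of initial-state dependence in time-dependent density-functional theory. *Phys. Rev. A* 63 (2001).
9. A. Goldenshluger, R. Jacobovic. Smoluchowski processes and nonparametric estimation of functionals of particle displacement distributions from count data. arXiv:2108.06954.
10. L. G. Wilson et al. Differential dynamic microscopy of bacterial motility. *Phys. Rev. Lett.* 106 (2011).
11. S. Scharnowski, R. Hain, C. J. Kähler. Reynolds stress estimation up to single-pixel resolution using PIV-measurements. *Exp. Fluids* 52 (2012).
12. S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.
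13. E. Li, W. Cheng, J. Wong. Learning near-identity transport from unlabelled particle snapshots. arXiv:2612.34155.
14. L. Pestov, G. Uhlmann. Two dimensional compact simple Riemannian manifolds are boundary distance rigid. *Ann. of Math.* 161 (2005).
15. M. Duerinckx. On the size of chaos via Glauber calculus in the classical mean-field dynamics. *Comm. Math. Phys.* 382 (2021).
16. A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, Springer, 1991.
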